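\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmpl}[thm]{Example}
\newtheorem{qstn}[thm]{Question}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The Gaussian Brunn--Minkowski exponent for symmetric star bodies]{The asymptotically sharp Gaussian Brunn--Minkowski exponent for symmetric star bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aishwarya and Rotem proved that a measure on $\R^n$ with a convex $p$-homogeneous potential satisfies the Brunn--Minkowski inequality on star bodies with exponent $\frac{p-1}{pn}$. For the Gaussian measure this is $\frac1{2n}$. We raise the Gaussian exponent to $c(\rho)/n$ for star bodies whose Gaussian barycenters have inner product at most $\rho n$. The explicit function $c$ decreases from $c(0)=0.7153\ldots$ to $c(1)=\frac12$, and each of its values is optimal as $n\to\infty$. The best exponent for origin-symmetric star bodies is $(c(0)+o(1))/n$, so the theorem of Eskenazis and Moschidis does not extend to them. The exponent $\frac1n$ does hold for all origin-symmetric Borel sets whose Gaussian measures differ by a factor of at most $2^n$, and the base $2$ is optimal.

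We also treat potentials that are the sum of a quadratic term and a convex $p$-homogeneous term, in a theorem which contains that of Aishwarya and Rotem for probability measures. For the potential $\|x\|_1^p$ we show that symmetry brings no asymptotic gain. The main tool is a coupling of two F\"ollmer processes that run at different speeds.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Dimensional Brunn--Minkowski inequalities}
Let $\nu$ be a probability measure on $\R^n$, let $K_0,K_1$ be Borel sets of positive measure, and let $a>0$. We say that the pair $K_0,K_1$ \emph{admits the exponent $a$} for $\nu$ if
\begin{equation}\label{eq:BM}
\nu\big((1-t)K_0+tK_1\big)^a\ge(1-t)\nu(K_0)^a+t\nu(K_1)^a\qquad\text{for all }t\in[0,1].
\end{equation}
The pair then admits every smaller positive exponent too. We write $\nu_K$ for the normalized restriction of $\nu$ to $K$, and $b(K)=\int x\dd\nu_K$ for its barycenter.

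For the standard Gaussian measure $\gamma$, Gardner and Zvavitch \cite{GZ} asked whether convex sets containing the origin admit the exponent $\frac1n$. Nayar and Tkocz \cite{NT} found a counterexample. Kolesnikov and Livshyts \cite{KL} obtained the exponent $\frac1{2n}$ for this class, and Eskenazis and Moschidis \cite{EM} obtained $\frac1n$ for origin-symmetric convex sets.

Aishwarya and Rotem showed that the first of these two theorems does not need convexity. As in their paper, a \emph{star body} is a Borel set $K$ with $\lambda K\subseteq K$ for $0\le\lambda\le1$, and $V$ is \emph{$p$-homogeneous} if $V(\lambda x)=\lambda^pV(x)$ for $\lambda>0$.

\begin{thm}[{\cite[Theorem 1.3]{AR}}]\label{thm:AR}
Let $\nu$ be a probability measure with density proportional to $e^{-V}$, where $V:\R^n\to[0,\infty)$ is convex and $p$-homogeneous, $1<p<\infty$. Any two star bodies of positive measure admit the exponent $\frac{p-1}{pn}$.
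\end{thm}

For convex sets much more is now known. Following work of Xiong and Yang \cite{XY}, Yang \cite{Y} proved that the best Gaussian exponent for convex bodies containing the origin is
\[
1-\frac{2}{n-1}\,\frac{\Gamma(\frac n2)^2}{\Gamma(\frac{n-1}2)^2}=\frac{1+o(1)}{2n}\qquad(n\ge2).
\]
So the Gaussian constant $\frac12$ in Theorem \ref{thm:AR} cannot be raised uniformly in $n$ without further information on the sets. Such information is provided by the barycenters. The inequality
\begin{equation}\label{eq:HZ}
\begin{split}
&e^{\frac{|(1-t)b(K_0)+tb(K_1)|^2}{2n}}\gamma\big((1-t)K_0+tK_1\big)^{\frac1n}\\
&\qquad\ge(1-t)e^{\frac{|b(K_0)|^2}{2n}}\gamma(K_0)^{\frac1n}+te^{\frac{|b(K_1)|^2}{2n}}\gamma(K_1)^{\frac1n}
\end{split}
\end{equation}
was proved for convex sets by Han and Zhu (see \cite[(1.2)]{Am}), and by Ammari \cite[Theorem 1.5]{Am} whenever $(1-t)K_0+tK_1$ is convex. Beyond Gauss space, a proof of the log-Brunn--Minkowski conjecture is presented in the preprint \cite{OAI}. By \cite{LMNZ}, that conjecture gives the exponent $\frac1n$ for even log-concave measures and origin-symmetric convex bodies.

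All of these later results assume convexity. They do not decide whether symmetry improves Theorem \ref{thm:AR} for star bodies, as it improves $\frac1{2n}$ to $\frac1n$ for convex bodies.

\subsection{Gaussian inequalities for star bodies}
We show that it does, and that the correct constant lies strictly between $\frac12$ and $1$. For $\rho\in[0,1)$, let $k(\rho)$ be the unique positive solution $k$ of
\begin{equation}\label{eq:k}
e^{k(1-\rho^2)/2}=1+k(1-\rho).
\end{equation}
Set $k(1)=1$ and
\[
c(\rho)=\frac{k(\rho)}{1+k(\rho)}.
\]
The function $c$ is continuous and strictly decreasing (Lemma \ref{lem:k}). We have $k(0)=2.5128\ldots$, $c(0)=0.7153\ldots$ and $c(1)=\frac12$.

\begin{thm}\label{thm:main}
Let $K_0,K_1\subseteq\R^n$ be star bodies of positive Gaussian measure, and let $\rho\in[0,1]$ satisfy $\ip{b(K_0)}{b(K_1)}\le\rho n$. Then for all $t\in[0,1]$,
\[
\gamma\big((1-t)K_0+tK_1\big)^{\frac{c(\rho)}n}\ge(1-t)\gamma(K_0)^{\frac{c(\rho)}n}+t\gamma(K_1)^{\frac{c(\rho)}n}.
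\]
In particular, the pair admits the exponent $c(0)/n$ if at least one of the two bodies is origin-symmetric.
\end{thm}

Every star body satisfies $|b(K)|^2<\int|x|^2\dd\gamma_K\le n$ (Lemma \ref{lem:moment}). The theorem therefore applies to every pair with some $\rho<1$, and it contains the Gaussian case of Theorem \ref{thm:AR}. None of the constants $c(\rho)$ can be increased.

\begin{thm}\label{thm:sharp}
Fix $\rho\in[0,1]$ and $a>c(\rho)$. For all sufficiently large $n$ there are star bodies $K_0,K_1\subseteq\R^n$ with $\ip{b(K_0)}{b(K_1)}\le\rho n$ that do not admit the exponent $a/n$ for $\gamma$. If $\rho=0$, both can be taken origin-symmetric.
\end{thm}

Thus the best Gaussian exponent for origin-symmetric star bodies is $(c(0)+o(1))/n$. In particular, both the Eskenazis--Moschidis inequality and \eqref{eq:HZ} fail for such bodies. This already happens in $\R^7$ (Example \ref{ex:seven}). The failure requires sets of very different measures. For sets of comparable measure, the exponent $\frac1n$ needs neither convexity nor star-shapedness.

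\begin{thm}\label{thm:borel}
Let $K_0,K_1\subseteq\R^n$ be Borel sets of positive Gaussian measure with
\[
\ip{b(K_0)}{b(K_1)}\le0\qquad\text{and}\qquad2^{-n}\le\frac{\gamma(K_1)}{\gamma(K_0)}\le2^n.
\]
Then they admit the exponent $\frac1n$ for $\gamma$. If $2$ is replaced by a larger constant, the statement fails for all large $n$, even for origin-symmetric star bodies.
\end{thm}

\subsection{Other potentials}
The gain comes from the quadratic part of the potential, and it persists when a homogeneous convex function is added.

\begin{thm}\label{thm:general}
Let $\nu$ be a probability measure with density proportional to $e^{-V}$, where
\begin{equation}\label{eq:V}
V(x)=\frac\theta2|x|^2+W(x),
\end{equation}
$\theta\ge0$, and $W:\R^n\to[0,\infty)$ is convex and $p$-homogeneous, $1<p<\infty$. Let $K_0$ be a star body and $K_1$ a Borel set with $0<\nu(K_0)\le\nu(K_1)$, and put $M=\theta\int|x|^2\dd\nu_{K_0}$. Suppose that either $\rho=1$, or $\rho\in[0,1)$ and $\theta\ip{b(K_0)}{b(K_1)}\le\rho M$. Then $M\le n$, and the pair admits the exponent
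\[
\left(n+\frac{M}{k(\rho)}+\frac{n-M}{p-1}\right)^{-1}.
\]
\end{thm}

The case $\theta=0$ is Theorem \ref{thm:AR}, with only the smaller set required to be a star body. For uniformly convex $2$-homogeneous potentials, the same proof gives a dimension-free improvement of the constant $\frac12$.

\begin{cor}\label{cor:pinched}
Let $V$ be $2$-homogeneous, with $V-\frac12|x|^2$ convex and $V\le\frac R2|x|^2$. Let $\nu$ be the probability measure with density proportional to $e^{-V}$. Any two star bodies of positive measure with $\ip{b(K_0)}{b(K_1)}\le0$ admit the exponent
\[
\frac{1}{\left(2-\frac{3}{5R}\right)n}.
\]
\end{cor}

Some extra hypothesis on the potential is unavoidable: in the generality of Theorem \ref{thm:AR}, symmetry does not improve the constant.

\begin{prop}\label{prop:l1}
Fix $1<p<\infty$ and $a>\frac{p-1}p$, and let $\nu$ have density proportional to $e^{-\|x\|_1^p}$ on $\R^n$. For all sufficiently large $n$, some pair of origin-symmetric star bodies does not admit the exponent $a/n$.
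\end{prop}

We do not determine the exact exponent for symmetric star bodies in a fixed dimension. We also leave the following open.

\begin{qstn}
For $p\ne2$ and the density proportional to $e^{-|x|^p}$, what is the asymptotically best exponent for origin-symmetric star bodies?
\end{qstn}

\subsection{The entropy inequality}
Following \cite{AR}, we deduce the geometric statements from inequalities for the relative entropy $D(\cdot\Vert\nu)$ of a linear combination of coupled random vectors. The optimal transport coupling is used in \cite{AR}. Aishwarya and Li \cite{AL} used a different coupling to reach the exponent $\frac1n$ for even strongly log-concave laws. Our results rest on the next theorem, which assumes no log-concavity.

\begin{thm}\label{thm:coupling}
Let $s_0,s_1,\lambda_0,\lambda_1>0$ satisfy
\[
s_0+s_1=1,\qquad\lambda_0^{s_0}\lambda_1^{s_1}=1,\qquad s_i\lambda_i^2\le1\quad(i=0,1).
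\]
Any two centered probability measures $\mu_0,\mu_1$ on $\R^n$ with $D(\mu_i\Vert\gamma)<\infty$ have a coupling $(X_0,X_1)$ such that
\begin{equation}\label{eq:coupling}
D(s_0\lambda_0X_0+s_1\lambda_1X_1\Vert\gamma)\le s_0D(\mu_0\Vert\gamma)+s_1D(\mu_1\Vert\gamma).
\end{equation}
\end{thm}

For $\lambda_0=\lambda_1=1$ this is the entropic form of the Gaussian Pr\'ekopa--Leindler inequality. The corresponding inequality for centered \emph{convex} sets holds without the restriction $s_i\lambda_i^2\le1$; see Milman, Nakamura and Tsuji \cite{MNT} and Ammari \cite[Theorem 3.1]{Am}, who use Gaussian saturation for log-concave functions. In \cite{REP}, log-concavity assumptions in inequalities of this kind are removed by passing to entropies regularized through the convex order. For the entropy itself the restriction is necessary (Remark \ref{rem:necessary}). It is the source of the constants $c(0)$ and $2$ above.

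Section \ref{sec:overview} collects the facts on entropy and the F\"ollmer process that we need. Theorem \ref{thm:coupling} is proved in Section \ref{sec:coupling}, and the Brunn--Minkowski inequalities in Section \ref{sec:dim}. Section \ref{sec:sharp} contains the examples.

\subsection*{Notation and conventions}
\begin{itemize}
\item We write $|\cdot|$ for the Euclidean norm, $B_2^m$ for the unit ball of $\R^m$, and $x_+=\max\{x,0\}$. For a matrix, $\|\cdot\|$ is the Hilbert--Schmidt norm.
\item A measure or random vector is \emph{centered} if its mean is zero.
\item A Minkowski combination of Borel sets is analytic, hence Lebesgue measurable.
\item The cases $t=0,1$ of \eqref{eq:BM} are trivial, so in proving it we take $0<t<1$.
\end{itemize}

\section{Entropy, the F\"ollmer process, and an outline of the method}\label{sec:overview}

The relative entropy is $D(\mu\Vert\nu)=\int\log\frac{\mathrm d\mu}{\mathrm d\nu}\dd\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise. It is lower semicontinuous under weak convergence. We write $D(X\Vert\nu)$ for the relative entropy of the law of $X$. By Jensen's inequality,
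\begin{equation}\label{eq:variational}
D(X\Vert\nu)\ge-\log\nu(K)\quad\text{if }X\in K\text{ a.s.},\qquad D(\nu_K\Vert\nu)=-\log\nu(K).
\end{equation}
If $D(X\Vert\gamma)<\infty$, then $X$ has a finite second moment and
\[
D(X\Vert\gamma)=-h(X)+\tfrac12\E|X|^2+\tfrac n2\log2\pi,
\]
where $h$ is the Shannon entropy. Hence, for $\kappa>0$,
\begin{align}
D(X\Vert\gamma)&=D(X-\E X\Vert\gamma)+\tfrac12|\E X|^2,\label{eq:translate}\\
D(\kappa X\Vert\gamma)&=D(X\Vert\gamma)-n\log\kappa+\tfrac12(\kappa^2-1)\E|X|^2.\label{eq:dilate}
\end{align}

For $s,t\in(0,1)$ let $\kl(s,t)=(1-s)\log\frac{1-s}{1-t}+s\log\frac st\ge0$. For real $d_0,d_1$ and $N>0$, concavity of the logarithm gives
\begin{equation}\label{eq:gibbs}
-N\log\big((1-t)e^{-d_0/N}+te^{-d_1/N}\big)\le(1-s)d_0+sd_1+N\kl(s,t),
\end{equation}
with equality when
\begin{equation}\label{eq:s}
s=\frac{te^{-d_1/N}}{(1-t)e^{-d_0/N}+te^{-d_1/N}}.
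\end{equation}
This value satisfies $s\ge t$ if $d_1\le d_0$. In view of \eqref{eq:variational}, to obtain the exponent $1/N$ it suffices to couple $X_i\sim\nu_{K_i}$ so that
\[
D\big((1-t)X_0+tX_1\Vert\nu\big)\le(1-s)d_0+sd_1+N\kl(s,t),
\]
where $d_i=D(X_i\Vert\nu)$ and $s$ is given by \eqref{eq:s}. The weights $s$ on the right differ from the weights $t$ on the left. Theorem \ref{thm:coupling} is designed for this mismatch.

We use two standard facts, which go back to F\"ollmer \cite{F}; see Lehec \cite{L} for proofs. First, if $B$ is a standard Brownian motion in $\R^n$ with respect to some filtration, and $u$ is progressively measurable, then
\begin{equation}\label{eq:drift}
D\Big(B_1+\int_0^1u_r\dd r\,\Big\Vert\,\gamma\Big)\le\frac12\int_0^1\E|u_r|^2\dd r.
\end{equation}
For the second, call $\mu$ \emph{regular} if $f=\frac{\mathrm d\mu}{\mathrm d\gamma}$ is smooth, $\inf f>0$, and $f$ and each of its derivatives are bounded. Put $\phi_r(x)=\log\int f(x+\sqrt{1-r}\,y)\dd\gamma(y)$. The \emph{F\"ollmer process} is the strong solution of
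\[
\mathrm dY_r=\mathrm dB_r+v_r\dd r,\qquad v_r=\nabla\phi_r(Y_r),\qquad Y_0=0.
\]
It satisfies $Y_1\sim\mu$ and $D(\mu\Vert\gamma)=\frac12\int_0^1\E|v_r|^2\dd r$.

The next two lemmas are the martingale forms of these facts, as used by Eldan and Mikulincer \cite{ElM} and by Eldan, Mikulincer and Zhai \cite{EMZ}. We include the short proofs.

\begin{lem}\label{lem:follmer}
Let $\mu$ be regular and let $\bar\mu$ be its centered translate. There is a continuous process $(G_r)_{r\in[0,1]}$ of positive semidefinite matrices, adapted to the filtration generated by $B$, such that $\|G_r-I\|\le C(1-r)$ for a constant $C$, and
\[
\int_0^1G_r\dd B_r\sim\bar\mu,\qquad D(\bar\mu\Vert\gamma)=\frac12\int_0^1\frac{\E\|G_r-I\|^2}{1-r}\dd r.
\]
\end{lem}

\begin{proof}
Let $H_r=\nabla^2\phi_r(Y_r)$, which is bounded, and $G_r=I+(1-r)H_r$. For $r<1$ the function $\phi_r(x)+\frac{|x|^2}{2(1-r)}$ is the logarithm of a Laplace transform. It is therefore convex, and $G_r\ge0$.

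Since $\partial_r\phi_r+\frac12\Delta\phi_r+\frac12|\nabla\phi_r|^2=0$, It\^o's formula gives $\mathrm dv_r=H_r\dd B_r$. Consequently
\[
Y_1=v_0+\int_0^1G_r\dd B_r,\qquad\int_0^1\E|v_r|^2\dd r=|v_0|^2+\int_0^1(1-r)\E\|H_r\|^2\dd r.
\]
Thus $v_0$ is the mean of $\mu$, and \eqref{eq:translate} finishes the proof.
\end{proof}

\begin{lem}\label{lem:upper}
Let $\BB$ be a standard Brownian motion in $\R^{2n}$. Let $A_r,O_r$ be bounded progressively measurable $n\times2n$ matrices with $O_rO_r^T=I$. Suppose that $A_r=O_r$ for $r\ge r_*$, where $r_*<1$ is a constant. Then
\[
D\Big(\int_0^1A_r\dd\BB_r\,\Big\Vert\,\gamma\Big)\le\frac12\int_0^1\frac{\E\|A_r-O_r\|^2}{1-r}\dd r.
\]
\end{lem}

\begin{proof}
By L\'evy's characterization, $B_r=\int_0^rO_\tau\dd\BB_\tau$ is a standard Brownian motion in $\R^n$. Let $u_r=\int_0^r\frac{A_\tau-O_\tau}{1-\tau}\dd\BB_\tau$. Fubini's theorem and It\^o's isometry give
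\[
B_1+\int_0^1u_r\dd r=\int_0^1A_r\dd\BB_r,\qquad\int_0^1\E|u_r|^2\dd r=\int_0^1\frac{\E\|A_r-O_r\|^2}{1-r}\dd r.
\]
Now apply \eqref{eq:drift}.
\end{proof}

To prove Theorem \ref{thm:coupling} we represent $\mu_0$ and $\mu_1$ by Lemma \ref{lem:follmer}, and bound the entropy of the combination by Lemma \ref{lem:upper}. Stochastic proofs of the Pr\'ekopa--Leindler inequality \cite{B,L} drive both inputs by one Brownian motion, and Brownian motions with a fixed correlation appear in van Handel's proof of the Ehrhard--Borell inequality \cite{vH}. Here the two processes run on different clocks, and their correlation is chosen adaptively, direction by direction. In a direction where the combined diffusion coefficient is below $1$, the two noises coincide. Where it is above $1$, which log-concavity of the densities would control, we decorrelate them.

\section{A coupling inequality for the Gaussian relative entropy}\label{sec:coupling}

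The first lemma chooses the correlation at a single instant.

\begin{lem}\label{lem:matrix}
Let $w_0,w_1>0$ with $w_0+w_1=1$, and let $w_i\le\alpha_i\le\sqrt{w_i}$. For positive semidefinite $n\times n$ matrices $G_0,G_1$, there are $n\times2n$ matrices $O_0,O_1,O$, each with orthonormal rows, such that
\[
\|\alpha_0G_0O_0+\alpha_1G_1O_1-O\|^2\le w_0\|G_0-I\|^2+w_1\|G_1-I\|^2.
\]
They can be chosen as Borel functions of $(G_0,G_1)$.
\end{lem}

\begin{proof}
Suppose first that $n=1$, so that $G_i=g_i\ge0$. Let $\xi^0,\xi^1$ be unit vectors in the plane. As the angle between them runs over $[0,\frac\pi2]$, the length of $\alpha_0g_0\xi^0+\alpha_1g_1\xi^1$ takes every value between
\[
g_-=(\alpha_0^2g_0^2+\alpha_1^2g_1^2)^{1/2}\qquad\text{and}\qquad g^*=\alpha_0g_0+\alpha_1g_1.
\]
Put $\varepsilon=(\sum_iw_i(g_i-1)^2)^{1/2}$. From $\alpha_i\ge w_i$ and the Cauchy--Schwarz inequality,
\[
1-g^*\le\sum_iw_i(1-g_i)\le\varepsilon.
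\]
From $\alpha_i^2\le w_i$ and the triangle inequality,
\[
g_--1\le\Big(\sum_iw_ig_i^2\Big)^{1/2}-1\le\varepsilon.
\]
So the interval $[g_-,g^*]$ is within distance $\varepsilon$ of $1$. Hence there are unit vectors $\xi^0,\xi^1,\xi$ in the plane with
\begin{equation}\label{eq:scalar}
\ip{\xi^0}{\xi^1}\ge0,\qquad|\alpha_0g_0\xi^0+\alpha_1g_1\xi^1-\xi|^2\le\sum_iw_i(g_i-1)^2.
\end{equation}

For general $n$, take an orthonormal eigenbasis $e_1,\dots,e_n$ of $\alpha_0G_0+\alpha_1G_1$, and write $g^i_{jl}=\ip{G_ie_j}{e_l}$. Split $\R^{2n}$ into $n$ orthogonal planes. In the $j$th plane choose $\xi_j^0,\xi_j^1,\xi_j$ as in \eqref{eq:scalar} for the numbers $g^0_{jj},g^1_{jj}\ge0$. Set
\[
O_i=\sum_je_j(\xi^i_j)^T,\qquad O=\sum_je_j\xi_j^T.
\]
These matrices have orthonormal rows, and
\[
\|\alpha_0G_0O_0+\alpha_1G_1O_1-O\|^2=\sum_{j,l}\big|\alpha_0g^0_{jl}\xi^0_j+\alpha_1g^1_{jl}\xi^1_j-\delta_{jl}\xi_j\big|^2.
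\]
The terms with $j=l$ are bounded by \eqref{eq:scalar}. If $j\ne l$, then $\alpha_0g^0_{jl}=-\alpha_1g^1_{jl}$ by the choice of basis. Since $\ip{\xi_j^0}{\xi_j^1}\ge0$, the cross term is nonpositive, and the $(j,l)$ term is at most
\[
\sum_i\alpha_i^2(g^i_{jl})^2\le\sum_iw_i(g^i_{jl})^2.
\]
Summing gives the inequality. The eigenbasis and the angles can be chosen in a Borel way.
\end{proof}

The second lemma provides clocks for which the hypothesis of Lemma \ref{lem:matrix} holds at all times.

\begin{lem}\label{lem:clocks}
Let $s_i,\lambda_i$ be as in Theorem \ref{thm:coupling}. There are smooth functions $q_0,q_1$ on $[0,1]$, with $q_i(0)=1$, $q_i(1)=0$ and $q_i'<0$, such that
\[
\sigma_i=\sqrt{-q_i'},\qquad\alpha_i=s_i\lambda_i\sigma_i,\qquad w_i(r)=\frac{s_i(1-r)\sigma_i(r)^2}{q_i(r)}
\]
satisfy $w_0+w_1=1$ and $w_i\le\alpha_i\le\sqrt{w_i}$ on $[0,1)$.
\end{lem}

\begin{proof}
By symmetry we may assume $\lambda_1\le1$. Let $\ell(r)=1-r+\lambda_1^2r\in[\lambda_1^2,1]$ and $\eta=\lambda_1^2/\ell\in(0,1]$. Define
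\[
q_0=(1-r)\,\ell^{s_1/s_0},\qquad q_1=\frac{1-r}{\ell}.
\]
Then $q_1'=-\lambda_1^2/\ell^2$, so $w_1=\alpha_1=s_1\eta<1$. This settles the index $1$.

Taking the logarithmic derivative of $q_0^{s_0}q_1^{s_1}=1-r$ gives
\[
-q_0'=\frac{(1-s_1\eta)\,\ell^{s_1/s_0}}{s_0}>0,\qquad w_0=1-s_1\eta.
\]
Since $\lambda_0=\lambda_1^{-s_1/s_0}$, we get
\[
\frac{\alpha_0^2}{w_0}=s_0\lambda_0^2\,\ell^{s_1/s_0}=s_0\eta^{-s_1/s_0}.
\]
The middle expression is at most $s_0\lambda_0^2\le1$. The last is at least $w_0$, because $s_0\eta^{-s_1/s_0}+s_1\eta\ge1$ by the arithmetic-geometric mean inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Assume first that each $\mu_i$ is the centered translate of a regular measure.

\emph{Step 1: changing time.} Given a standard Brownian motion $\beta_i$ in $\R^n$, the formula
\[
B^i_{1-q_i(r)}=\int_0^r\sigma_i\dd\beta_i
\]
defines another standard Brownian motion $B^i$ on $[0,1]$. Apply Lemma \ref{lem:follmer} with $B^i$, and let $G_i(r)$ be the resulting matrix at time $1-q_i(r)$. It is a fixed measurable function of $\beta_i|_{[0,r]}$, it is continuous in $r$, and $\|G_i(r)-I\|\le C'(1-r)$. Changing variables,
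\begin{equation}\label{eq:timechange}
X_i:=\int_0^1\sigma_iG_i\dd\beta_i\sim\mu_i,\qquad\sum_is_iD(\mu_i\Vert\gamma)=\frac12\int_0^1\frac{e(r)}{1-r}\dd r,
\end{equation}
where $e(r)=\sum_iw_i(r)\E\|G_i(r)-I\|^2$. The function $e$ is continuous and $O((1-r)^2)$. It does not depend on how $\beta_0$ and $\beta_1$ are coupled.

\emph{Step 2: coupling the noises.} Fix an integer $J\ge2$ and let $r_j=j/J$. Let $\BB$ be a standard Brownian motion in $\R^{2n}$. We define adapted processes $O_0,O_1,O$, constant on each $[r_j,r_{j+1})$, and put $\beta_i(r)=\int_0^rO_i\dd\BB$.

Suppose these processes are defined on $[0,r_j)$. Then $G_0(r_j)$ and $G_1(r_j)$ are determined. On $[r_j,r_{j+1})$ we use the matrices that Lemma \ref{lem:matrix} gives for $G_i(r_j)$, $\alpha_i(r_j)$ and $w_i(r_j)$. This is allowed by Lemma \ref{lem:clocks}.

By L\'evy's characterization each $\beta_i$ is a standard Brownian motion. So \eqref{eq:timechange} defines a coupling $(X_0^J,X_1^J)$ of $\mu_0$ and $\mu_1$, and
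\[
Z_J:=s_0\lambda_0X_0^J+s_1\lambda_1X_1^J=\int_0^1(\alpha_0G_0O_0+\alpha_1G_1O_1)\dd\BB.
\]
For $r\in[r_j,r_{j+1})$ with $j\le J-2$, let $A_r$ be the value of this integrand at time $r_j$. On the last interval let $A_r=O(r)$. Put $Z_J'=\int_0^1A_r\dd\BB_r$. Lemmas \ref{lem:upper} and \ref{lem:matrix} give
\[
D(Z_J'\Vert\gamma)\le\frac12\sum_{j=0}^{J-2}\int_{r_j}^{r_{j+1}}\frac{e(r_j)}{1-r}\dd r.
\]
On these intervals $1-r_j\le2(1-r)$. By bounded convergence and \eqref{eq:timechange}, the right side tends to $\sum_is_iD(\mu_i\Vert\gamma)$ as $J\to\infty$.

Each process $\alpha_iG_i$ is bounded and continuous, and its law does not depend on $J$. Right multiplication by $O_i$ preserves the Hilbert--Schmidt norm. It\^o's isometry therefore gives $\E|Z_J-Z_J'|^2\to0$.

The couplings $(X_0^J,X_1^J)$ are tight. Along a subsequence they converge in law to a coupling $(X_0,X_1)$, and then $Z_J'$ converges in law to $s_0\lambda_0X_0+s_1\lambda_1X_1$. Lower semicontinuity yields \eqref{eq:coupling}.

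\emph{Step 3: general measures.} Let $\mu$ be centered, with density $f$ relative to $\gamma$ and $D(\mu\Vert\gamma)<\infty$. The measures with densities proportional to $\min\{f,j\}$ converge to $\mu$, and their entropies converge by dominated convergence. Run the Ornstein--Uhlenbeck semigroup on each of them for a short time, and then mix with a small multiple of $\gamma$. These two operations produce a regular measure and do not increase the entropy. We obtain regular measures $\mu^j\to\mu$ weakly, with $\limsup_jD(\mu^j\Vert\gamma)\le D(\mu\Vert\gamma)$.

Bounded entropy implies bounded second moments, so the means of $\mu^j$ tend to $0$. By \eqref{eq:translate}, the centered translates of $\mu^j$ also converge weakly to $\mu$ and satisfy the same entropy bound. Approximate $\mu_0$ and $\mu_1$ in this way and apply Step 2. Tightness and lower semicontinuity again give \eqref{eq:coupling}.
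\end{proof}

\begin{rem}\label{rem:necessary}
The condition $s_0\lambda_0^2\le1$ is necessary. Take $\mu_1=\gamma$ and $\mu_0=N(0,\sigma^2I)$, and let $\sigma\to\infty$. Every $Z$ satisfies $D(Z\Vert\gamma)\ge\frac n2(v-1-\log v)$, where $v=\frac1n\E|Z|^2$. So under any coupling the left side of \eqref{eq:coupling} is at least $(s_0^2\lambda_0^2-o(1))\frac{n\sigma^2}2$, while the right side is $(s_0+o(1))\frac{n\sigma^2}2$.
\end{rem}

\section{Dimensional convexity of entropy and inequalities for star bodies}\label{sec:dim}

Let $0<t\le s<1$. For a coupling $(X_0,X_1)$ and a functional $F$ of the law of a random vector, write
\[
X_t=(1-t)X_0+tX_1,\qquad[F]=F(X_t)-(1-s)F(X_0)-sF(X_1).
\]
Adding a constant to $F$ does not change $[F]$. We first remove the centering and the restriction on the coefficients from Theorem \ref{thm:coupling}, at an explicit cost.

\begin{prop}\label{prop:linear}
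Let $X_0,X_1$ have finite entropy relative to $\gamma$ and means $m_0,m_1$. Put $\delta=(1-t)^2-(1-s)$, and define $x\ge0$ by
\[
x^2=|m_0|^2\ \text{ if }\delta\le0,\qquad x^2=\E|X_0|^2\ \text{ if }\delta>0.
\]
Then $X_0$ and $X_1$ can be coupled so that
\begin{equation}\label{eq:linear}
[D(\cdot\Vert\gamma)]\le n\kl(s,t)+\tfrac12\Big(\delta x^2+2t(1-t)\ip{m_0}{m_1}-(s-t^2)|m_1|^2\Big).
\end{equation}
\end{prop}

\begin{proof}
Take $s_0=1-s$, $s_1=s$ and
\[
\lambda_0=\min\Big\{\frac{1-t}{1-s},\frac1{\sqrt{1-s}}\Big\}\ge1,\qquad\lambda_1=\lambda_0^{-s_0/s_1}\le1.
\]
These numbers satisfy the hypotheses of Theorem \ref{thm:coupling}. Define $\kappa_0,\kappa_1$ by $s_0\lambda_0\kappa_0=1-t$ and $s_1\lambda_1\kappa_1=t$. Then
\[
s_0(\kappa_0^2-1)=\delta_+,\qquad s_0\log\kappa_0+s_1\log\kappa_1=-\kl(s,t).
\]
In particular $\kappa_0\ge1$, and hence $\kappa_1\le1$.

Let $\bar X_i=X_i-m_i$. Apply Theorem \ref{thm:coupling} to the laws of $\kappa_i\bar X_i$, and use \eqref{eq:dilate}. This gives a coupling with
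\[
\begin{split}
D\big((1-t)\bar X_0+t\bar X_1\Vert\gamma\big)&\le(1-s)D(\bar X_0\Vert\gamma)+sD(\bar X_1\Vert\gamma)\\
&\qquad+n\kl(s,t)+\tfrac12\delta_+\E|\bar X_0|^2.
\end{split}
\]
By \eqref{eq:translate}, restoring the means adds to $[D(\cdot\Vert\gamma)]$ one half of
\[
\begin{split}
&|(1-t)m_0+tm_1|^2-(1-s)|m_0|^2-s|m_1|^2\\
&\qquad=\delta|m_0|^2+2t(1-t)\ip{m_0}{m_1}-(s-t^2)|m_1|^2.
\end{split}
\]
Finally, $\delta|m_0|^2+\delta_+\E|\bar X_0|^2=\delta x^2$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{thm:borel}]
We may assume that $\beta=(\gamma(K_1)/\gamma(K_0))^{1/n}$ lies in $[1,2]$. Let $X_i\sim\gamma_{K_i}$, and define $s\ge t$ by \eqref{eq:s} with $N=n$ and $d_i=-\log\gamma(K_i)$. Then
\[
1-s=\frac{1-t}{1-t+t\beta}\ge\frac{1-t}{1+t}\ge(1-t)^2.
\]
So $\delta\le0$, and all three terms in the parentheses in \eqref{eq:linear} are nonpositive. The result follows from \eqref{eq:variational} and the equality case of \eqref{eq:gibbs}.
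\end{proof}

In general we must bound the error term in \eqref{eq:linear} by a multiple of $\kl(s,t)$. This is where the function $k$ enters.

\begin{lem}\label{lem:k}
For $\rho\in[0,1)$, equation \eqref{eq:k} has a unique positive solution $k(\rho)$, and for $q>0$,
\begin{equation}\label{eq:kiff}
e^{q(1-\rho^2)/2}\le1+q(1-\rho)\iff q\le k(\rho).
\end{equation}
On $[0,1]$, the function $k$ is continuous and strictly decreasing, and $\rho\mapsto\rho k(\rho)$ is nondecreasing.
\end{lem}

\begin{proof}
The function $q\mapsto e^{q(1-\rho^2)/2}-1-q(1-\rho)$ is strictly convex, vanishes at $0$, has negative slope there, and tends to infinity. This proves the first statement.

Put $w=k(\rho)(1-\rho)$ and $f(u)=\frac u{1+wu}$. Equation \eqref{eq:k} gives
\[
\rho=\frac{2\log(1+w)}w-1,\qquad\frac1k=\frac{1-\rho}w=2\int_0^1f(u)\dd u.
\]
The first formula is a continuous decreasing bijection from $w\in[0,k(0)]$ onto $\rho\in[0,1]$, and $w=0$ corresponds to $\rho=k=1$. Since $\partial_wf=-f^2$,
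\[
\frac{\mathrm dk}{\mathrm dw}=\frac{\int_0^1f^2}{2\big(\int_0^1f\big)^2}.
\]
This is positive. It is at most $1$, because $f$ is nonnegative, increasing and concave, so that $f\le f(1)\le2\int_0^1f$. Thus $k$ is strictly increasing in $w$, and $\rho k=k-w$ is nonincreasing in $w$.
\end{proof}

Part (1) of the next lemma is a two-point form of the estimate on the potential energy in \cite{AR}. Part (2) refines it for $p=2$.

\begin{lem}\label{lem:twopoint}
For $x,y\ge0$ and $p>1$, let
\[
E_p(x,y)=((1-t)x+ty)^p-(1-s)x^p-sy^p.
\]
\begin{enumerate}
\item We have $E_p(x,y)\le\frac p{p-1}\,x^p\kl(s,t)$.
\item If $x^2\le M$ and $\min\{xy,M\}\le\rho M$, where $\rho\in[0,1]$, then
\[
\tfrac12E_2(x,y)\le\frac M{k(\rho)}\kl(s,t).
\]
\end{enumerate}
\end{lem}

\begin{proof}
If $y\ge x$, convexity gives $E_p(x,y)\le(s-t)(x^p-y^p)\le0$. Assume then that $y<x$. Let $N>0$ and $g(u)=e^{-u^p/N}$. By \eqref{eq:gibbs}, the bound $E_p(x,y)\le N\kl(s,t)$ follows from
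\begin{equation}\label{eq:chord}
g((1-t)x+ty)\ge(1-t)g(x)+tg(y).
\end{equation}
On $[0,\infty)$, the function $g$ is concave where $u^p\le\frac{p-1}pN$ and convex beyond that point. Taking $N=\frac p{p-1}x^p$ proves (1).

For (2), take $p=2$ and $N=2M/k(\rho)$. Note that $xy<M$, so $xy\le\rho M$. Put $\tau=y/x$ and $q=k(\rho)x^2/M$. We claim that $q\le k(\tau)$. If $\tau\le\rho$, then $q\le k(\rho)\le k(\tau)$. If $\tau>\rho$, then
\[
\tau q=k(\rho)\frac{xy}M\le\rho k(\rho)\le\tau k(\tau).
\]
By \eqref{eq:kiff} we obtain $e^{q(1-\tau^2)/2}\le1+q(1-\tau)$, which says that
\[
g(y)\le g(x)+g'(x)(y-x).
\]
Let $\psi(r)=g((1-r)x+ry)-(1-r)g(x)-rg(y)$. Then $\psi(0)=\psi(1)=0$ and $\psi'(0)\ge0$. For some $r_*\in[0,1]$, the function $\psi$ is convex on $[0,r_*]$ and concave on $[r_*,1]$. Convexity gives $\psi\ge0$ on the first interval, and concavity then gives $\psi\ge0$ on the second. This proves \eqref{eq:chord}.
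\end{proof}

We can now state the entropy inequality behind Theorems \ref{thm:main} and \ref{thm:general}. For the case $\theta=0$ we use a theorem of Erbar, Kuwada and Sturm \cite{EKS} (see also \cite[Theorem 3.1]{AR}): if $X_0,X_1$ have finite second moments and are optimally coupled for the quadratic cost, then
\begin{equation}\label{eq:EKS}
e^{h(X_t)/n}\ge(1-t)e^{h(X_0)/n}+te^{h(X_1)/n}.
\end{equation}

\begin{thm}\label{thm:entropy}
Let $\nu$ be as in Theorem \ref{thm:general}. Let $X_0,X_1$ be random vectors for which $h(X_i)$, $\E|X_i|^2$ and $\E W(X_i)$ are finite and $D(X_1\Vert\nu)\le D(X_0\Vert\nu)$. Suppose that $M\ge\theta\,\E|X_0|^2$ and $\rho\in[0,1]$ satisfy
\[
\min\{\theta\ip{\E X_0}{\E X_1},M\}\le\rho M,
\]
and put
\begin{equation}\label{eq:N}
N=n+\frac M{k(\rho)}+\frac p{p-1}\E W(X_0).
\end{equation}
Then for each $t\in(0,1)$ there is a coupling such that
\[
e^{-D(X_t\Vert\nu)/N}\ge(1-t)e^{-D(X_0\Vert\nu)/N}+te^{-D(X_1\Vert\nu)/N}.
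\]
\end{thm}

\begin{proof}
Define $s\in[t,1)$ by \eqref{eq:s} with $d_i=D(X_i\Vert\nu)$. We need a coupling with $[D(\cdot\Vert\nu)]\le N\kl(s,t)$. Up to an additive constant, $D(\cdot\Vert\nu)=\mathcal F+\mathcal W$, where
\[
\mathcal F(X)=-h(X)+\tfrac\theta2\E|X|^2,\qquad\mathcal W(X)=\E W(X).
\]

The function $W^{1/p}$ is $1$-homogeneous and has convex sublevel sets, so it is convex. Under any coupling, Minkowski's inequality therefore gives
\[
\mathcal W(X_t)^{1/p}\le(1-t)\mathcal W(X_0)^{1/p}+t\,\mathcal W(X_1)^{1/p}.
\]
By Lemma \ref{lem:twopoint}(1), $[\mathcal W]\le\frac p{p-1}\mathcal W(X_0)\kl(s,t)$. It remains to find a coupling with
\begin{equation}\label{eq:F}
[\mathcal F]\le\Big(n+\frac M{k(\rho)}\Big)\kl(s,t).
\end{equation}
If $\theta=0$, this follows from \eqref{eq:EKS} and \eqref{eq:gibbs}.

If $\theta>0$, then $\mathcal F(X)=D(\sqrt\theta X\Vert\gamma)$ up to a constant. Apply Proposition \ref{prop:linear} to $\sqrt\theta X_0$ and $\sqrt\theta X_1$, and use its notation, so that $|m_0|^2\le x^2\le M$. Let $y=\ip{m_0}{m_1}_+/x$, with $y=0$ if $x=0$. Then $xy=\ip{m_0}{m_1}_+$ and $y\le|m_1|$. Since $s>t^2$, the expression in parentheses in \eqref{eq:linear} is at most
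\[
\delta x^2+2t(1-t)xy-(s-t^2)y^2=E_2(x,y).
\]
Now Lemma \ref{lem:twopoint}(2) gives \eqref{eq:F}.
\end{proof}

Star-shapedness enters only through the following moment bound, which is the estimate $\int\ip x{\nabla V}\dd\nu_K\le n$ of \cite{KL,AR}.

\begin{lem}\label{lem:moment}
Let $\nu$ be as in Theorem \ref{thm:general}, let $K$ be a star body with $\nu(K)>0$, and let $X\sim\nu_K$. Then $\theta\,\E|X|^2+p\,\E W(X)\le n$.
\end{lem}

\begin{proof}
For $0<\lambda<1$ we have $1\ge\nu(\lambda K)/\nu(K)=\lambda^n\E e^{V(X)-V(\lambda X)}$. By Jensen's inequality,
\[
(1-\lambda^2)\tfrac\theta2\E|X|^2+(1-\lambda^p)\E W(X)\le-n\log\lambda.
\]
Divide by $1-\lambda$ and let $\lambda\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Theorem \ref{thm:general} and Corollary \ref{cor:pinched}]
In each case we may assume $\nu(K_0)\le\nu(K_1)$. Let $X_i\sim\nu_{K_i}$. A log-concave probability measure has moments of all orders, so the finiteness hypotheses of Theorem \ref{thm:entropy} hold. By \eqref{eq:variational}, the pair admits the exponent $1/N$ with $N$ as in \eqref{eq:N}.

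For Theorem \ref{thm:main}, take $\theta=1$, $W=0$ and $M=n$, which Lemma \ref{lem:moment} permits. Then $N=n+n/k(\rho)=n/c(\rho)$.

For Theorem \ref{thm:general}, take $M=\theta\,\E|X_0|^2$. Lemma \ref{lem:moment} gives $0\le p\,\E W(X_0)\le n-M$.

For Corollary \ref{cor:pinched}, take $\theta=1$, $p=2$, $\rho=0$ and $M=\E|X_0|^2$. The function $W=V-\frac12|x|^2$ is convex and $2$-homogeneous, hence nonnegative, and so $R\ge1$. The number $L=M+2\E W(X_0)$ satisfies $L\le n$ and $L\le RM$. Since $k(0)>\frac52$,
\[
N\le n+L-\tfrac35M\le n+\Big(1-\frac3{5R}\Big)L\le\Big(2-\frac3{5R}\Big)n.\qedhere
\]
\end{proof}

\section{Optimality of the constants}\label{sec:sharp}

Our examples are built from narrow cones, as are those of \cite{NT,XY} for convex sets. In this section $\|\cdot\|_*$ is either the $\ell_2$ or the $\ell_1$ norm, $p>1$, and $\nu_n$ is the probability measure on $\R^n$ with density $Z_n^{-1}e^{-n\|x\|_*^p/p}$. Dilating the measure and the sets together does not affect \eqref{eq:BM}. For the $\ell_2$ norm and $p=2$ we have $\nu_n(K)=\gamma(\sqrt nK)$.

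For a compact set $S\subseteq\R^2\times[0,\infty)$ and $n\ge3$, define
\[
K_n(S)=\bigcup_{(v,u)\in S}\Big(v+\frac1nB_2^2\Big)\times\frac unB_2^{n-2},\qquad\Phi(S)=\max_{(v,u)\in S}u\,e^{-\|v\|_*^p/p}.
\]
Since balls are convex,
\begin{equation}\label{eq:additive}
(1-t)K_n(S_0)+tK_n(S_1)=K_n\big((1-t)S_0+tS_1\big).
\end{equation}
If $S$ is star-shaped about the origin, then $K_n(S)$ is a star body. If $S$ is invariant under $(v,u)\mapsto(-v,u)$, then $K_n(S)$ is origin-symmetric.

\begin{lem}\label{lem:laplace}
There are numbers $C_n>0$ such that $\nu_n(K_n(S))^{1/n}/C_n\to\Phi(S)$ for every compact $S$ with $\Phi(S)>0$.
\end{lem}

\begin{proof}
Let $C_n^n=Z_n^{-1}\operatorname{Vol}_{n-2}(\frac1nB_2^{n-2})$. On the piece of $K_n(S)$ indexed by $(v,u)$ we have $\|x\|_*=\|v\|_*+O(n^{-1/2})$, uniformly over $S$. This piece therefore has measure
\[
C_n^n\,\pi n^{-2}\,u^{n-2}e^{-n\|v\|_*^p/p+o(n)},
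\]
which gives the lower bound.

For the upper bound, each nonempty section of $K_n(S)$ over a point of $\R^2$ is a union of concentric balls. By compactness it equals the section of a single piece. The integral of the density over this section is thus at most $C_n^n\Phi(S)^{n-2}e^{o(n)}$. The projection of $K_n(S)$ onto $\R^2$ has bounded area, so Fubini's theorem finishes the proof.
\end{proof}

Fix $x\in(0,1]$, $y\in[0,1)$ and $u>y$. Let $I_0$ be the segment from the origin to $(xe_1,1)$, and $I_1$ the segment from the origin to $(ye,u)$, where $e\in\{e_1,e_2\}$. Let $\widetilde I_i$ be the union of $I_i$ and its image under $(v,u')\mapsto(-v,u')$. We consider three configurations:
\begin{enumerate}
\item[(a)] the $\ell_2$ norm, $p=2$, $e=e_1$ and $S_i=I_i$;
\item[(b)] the $\ell_2$ norm, $p=2$, $y=0$ and $S_i=\widetilde I_i$;
\item[(c)] the $\ell_1$ norm, any $p>1$, $e=e_2$ and $S_i=\widetilde I_i$.
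\end{enumerate}
The sets $K_n(S_i)$ are star bodies, and in (b) and (c) they are origin-symmetric. In all three cases $\varphi(t)=\Phi((1-t)S_0+tS_1)$ is given by
\begin{equation}\label{eq:phi}
\varphi(t)=\max\big\{(\xi+\zeta u)\,e^{-(\xi x+\zeta y)^p/p}:\ 0\le\xi\le1-t,\ 0\le\zeta\le t\big\}.
\end{equation}
In case (c) this uses $\|\pm\xi xe_1\pm\zeta ye_2\|_1=\xi x+\zeta y$. Since $ze^{-z^p/p}$ increases on $[0,1]$, we have $\varphi(0)=e^{-x^p/p}$ and $\varphi(1)=ue^{-y^p/p}$.

By \eqref{eq:additive} and Lemma \ref{lem:laplace}, the pair $K_n(S_0),K_n(S_1)$ does not admit the exponent $a/n$ for any large $n$, provided that
\begin{equation}\label{eq:fail}
\varphi(t)^a<(1-t)\varphi(0)^a+t\varphi(1)^a\qquad\text{for some }t\in(0,1).
\end{equation}

\begin{lem}\label{lem:criterion}
Let $0<a<1$, $q=\frac a{1-a}$ and $y\in[0,1)$. If
\begin{equation}\label{eq:criterion}
1+q(1-y)<e^{q(1-y^p)/p},
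\end{equation}
then \eqref{eq:fail} holds for $x=1$ and $u=1+q(1-y)$.
\end{lem}

\begin{proof}
Writing $z=\xi+\zeta y\in[0,1]$ in \eqref{eq:phi}, we get
\[
\varphi(t)\le\max_{z\in[0,1]}\big(z+t(u-y)\big)e^{-z^p/p}.
\]
As $t\to0$, the maximizers tend to $1$, the unique maximizer of $ze^{-z^p/p}$. Hence $\varphi(t)\le\varphi(0)\big(1+t(u-y)+o(t)\big)$. So \eqref{eq:fail} holds for small $t$ if
\[
1+a(u-y)<\Big(\frac{\varphi(1)}{\varphi(0)}\Big)^a=u^ae^{a(1-y^p)/p}.
\]
For our choice of $u$ the left side equals $u$, and the inequality becomes \eqref{eq:criterion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We may assume $a<1$. Then $q=\frac a{1-a}>k(\rho)$. For $p=2$, condition \eqref{eq:criterion} is equivalent to $q>k(y)$, by \eqref{eq:kiff}.

If $\rho=0$, use configuration (b). If $\rho>0$, choose $y\in[0,\rho)$ with $q>k(y)$, which is possible by continuity, and use configuration (a). The Gaussian barycenters of $\sqrt nK_n(S_0)$ and $\sqrt nK_n(S_1)$ have norms at most $(1+o(1))\sqrt n$ and $(y+o(1))\sqrt n$. Their inner product is therefore at most $\rho n$ for large $n$.
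\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:l1}]
We may assume $a<1$, so that $q=\frac a{1-a}>p-1$. For $y=1-\varepsilon$,
\[
\frac qp(1-y^p)-\log\big(1+q(1-y)\big)=\frac q2\big(q-(p-1)\big)\varepsilon^2+O(\varepsilon^3).
\]
Thus \eqref{eq:criterion} holds for small $\varepsilon$, and configuration (c) gives the required sets.
\end{proof}

\begin{proof}[Proof of the last statement of Theorem \ref{thm:borel}]
Given a constant $\Lambda>2$, fix $\beta\in(2,\Lambda)$. Use configuration (b) with $x<1$ and $u=\beta e^{-x^2/2}$. Then $\varphi(1)/\varphi(0)=\beta$, so for large $n$ the ratio of the two measures lies in $[1,\Lambda^n]$.

For small $t$, the maximum in \eqref{eq:phi} is attained at $\xi=1-t$, $\zeta=t$. Hence
\[
\frac{\varphi'(0)}{\varphi(0)}=u-1+x^2=\beta-1-\Big(\frac\beta2-1\Big)x^2+O(x^4).
\]
For small $x$ this is less than $\beta-1$, which gives \eqref{eq:fail} with $a=1$.
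\end{proof}

We end with an explicit symmetric pair for which the exponent $\frac1n$ fails.

\begin{exmpl}\label{ex:seven}
In $\R^7=\R\times\R^6$, let $C=\{(x_1,x'):|x'|\le\varepsilon x_1\}$ and
\[
K_0=C\cup(-C),\qquad K_1=(C-20e_1)\cap(-C+20e_1).
\]
The set $(1-t)K_0+tK_1$ lies in the union of $C-20te_1$ and its negative. The function $\tau\mapsto\log\gamma(C-\tau e_1)$ has derivative $m=\ip{b(C)}{e_1}$ at $0$. If the pair admitted the exponent $\frac17$, letting $t\to0$ would give
\[
\Big(1+\frac{20m}7\Big)^7\ge\frac{\gamma(K_1)}{\gamma(K_0)}.
\]
We have $\int_0^\infty r^6e^{-r^2/2}\dd r=15\sqrt{\pi/2}$ and $\int_0^\infty r^7e^{-r^2/2}\dd r=48$. As $\varepsilon\to0$, $m$ tends to $48/(15\sqrt{\pi/2})$, so the limit of the left side is below $8.3^7<2.8\cdot10^6$. By Bernoulli's inequality, the limit of the right side is
\[
\frac{\int_0^{20}(20-r)^6e^{-r^2/2}\dd r}{15\sqrt{\pi/2}}\ge\frac{20^6\big(\sqrt{\pi/2}-0.3\big)}{15\sqrt{\pi/2}}>3.2\cdot10^6.
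\]
So for small $\varepsilon$ these two origin-symmetric star bodies do not admit the exponent $\frac17$.
\end{exmpl}

\end{document}
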